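# Dimension-free accuracy of state evolution and finite-size corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

State evolution predicts that a regularised regression estimator with Gaussian design behaves like a denoiser applied to the signal plus white noise. The prediction is exact in the high-dimensional limit, but its accuracy at finite size is poorly understood. For the Lasso with arbitrary tuning, Gaussian comparison gives an error of order $n^{-1/4}$, far above the natural fluctuation scale, and does not identify the bias. We prove a dimension-free comparison that holds for every convex penalty and every design covariance. Outside an exponentially unlikely event, the law of the whole debiased estimator has bounded relative entropy with respect to its Gaussian prediction. The optimal rate $n^{-1/2}$ follows for all Lipschitz statistics. For separable penalties we show that the weak error is of order $1/n$, expand it to all orders, and prove a central limit theorem. Neither the penalty nor the test function needs to be smooth. We also obtain the expansion for any fixed number of iterations of approximate message passing. The main tool is an exact finite-sample formula for the density of the estimator.

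## 1 Introduction

Many estimators in machine learning are computed with about as many parameters as observations. State evolution describes this regime. It was introduced to track approximate message passing (AMP) [14, 4], and its fixed point characterises the Lasso and other convex estimators [5, 21]. It is used to predict risks, tune penalties and build confidence intervals.

Applying it to a problem with $n$ observations produces two kinds of error. The *fluctuation* is the random gap between a statistic and its prediction. The *weak error* is the gap between the expectation of a test function and its prediction. The second determines, for instance, the bias of the risk formula and the coverage error of an interval for one coordinate.

For non-smooth convex estimators, the standard finite-sample results use Gordon's comparison inequality [18, 10]. They control the optimal value to accuracy $n^{-1/2}$ and then locate the minimiser by curvature. The last step takes a square root, and leaves an error of order $n^{-1/4}$. To our knowledge, the true size of the fluctuation and of the weak error has remained open even for the Lasso.

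We settle both questions by comparing laws directly. We compute the density of the estimator relative to its predicted law. The ratio involves only a few scalar statistics, and its exponential part is stationary where the state evolution equations hold.

Our main result is a *dimension-free* bound. Up to an exponentially small term, an event of predicted probability $\varepsilon$ has true probability at most $C\varepsilon^c$. The event may involve all coordinates, and the constants do not depend on the dimension or on the shape of the penalty. Gaussian concentration therefore transfers to the estimator with only a change of constants.

We then specialise to separable penalties and obtain *finite-size corrections* of every order. Only integer powers of $1/n$ occur, even for discontinuous statistics such as the number of selected variables. A separate argument gives the same form of expansion along the AMP trajectory.

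## 2 Background

We observe $Y=X\beta+\sigma\xi$, where $\sigma>0$, the matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1/n)$ entries, and $\xi\sim N(0,I_n)$ is independent of $X$. Let $\rho:\mathbb R^p\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. We study
$$
\hat\beta\in\arg\min_v\ \tfrac12|Y-Xv|^2+\rho(v).\tag{1}
$$

For $\alpha>0$, let $\eta_\alpha(u)=\arg\min_v \frac\alpha2|u-v|^2+\rho(v)$. This map is 1-Lipschitz. Its Jacobian exists almost everywhere and is symmetric, with spectrum in $[0,1]$. The fixed-point equations of state evolution for a pair $\tau,\gamma>0$ are
$$
\tau^2=\sigma^2+\frac1n\mathbb E|\eta_\gamma(U)-\beta|^2,\qquad 
\gamma=1-\frac1n\mathbb E\,\mathrm{div}\,\eta_\gamma(U),\qquad U=\beta+\tau g,\tag{2}
$$
where $g\sim N(0,I_p)$. Define the debiased estimator
$$
\hat u=\hat\beta+\gamma^{-1}X^\top(Y-X\hat\beta).
$$
The optimality condition for (1) reads $\hat\beta=\eta_\gamma(\hat u)$. State evolution predicts that $\hat u$ behaves like $U$. If (1) does not have exactly one solution, we set $\hat\beta=\hat u=0$.

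## 3 Main result

### 3.1 General convex penalties

**Assumption 3.1.** The signal $\beta$ is deterministic, and (2) has a solution with $\tau\le K\sigma$ and $\gamma\ge1/K$. Moreover $p\le Kn$.

**Remark 3.2.** The two inequalities keep the problem away from infinite noise amplification and from interpolation. Sufficient conditions for the Lasso are given in [10]. A design with rows $N(0,\Sigma/n)$ and $\Sigma$ invertible is covered by passing to the signal $\Sigma^{1/2}\beta$ and the penalty $\rho(\Sigma^{-1/2}\,\cdot)$.

**Theorem 3.3 (Dimension-free comparison).** Under Assumption 3.1, there are $C,c>0$ depending only on $K$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-Ce^{-cn}$, such that (1) has a unique solution on $\mathcal E$ and
$$
\mathbb P(\hat u\in A,\ \mathcal E)\le C\,\mathbb P(U\in A)^c\qquad\text{for every Borel set }A\subset\mathbb R^p.
$$

**Corollary 3.4.** Under Assumption 3.1, the following hold with constants depending only on $K$.

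1. For every 1-Lipschitz $\phi:\mathbb R^p\to\mathbb R$ and every $\varepsilon\in(0,1]$,
$$
\mathbb P\big(|\phi(\hat u)-\mathbb E\phi(U)|>\tau\varepsilon\sqrt n\big)\le Ce^{-cn\varepsilon^2}.
$$
The same is true with $\hat\beta$ and $\eta_\gamma(U)$ in place of $\hat u$ and $U$.
2. For $n\ge C$, $\ \mathrm{KL}\big(\mathrm{Law}(\hat u\mid\mathcal E)\,\|\,\mathrm{Law}(U)\big)\le C$.
3. For every orthonormal basis $(e_j)$,
$$
\sum_{j=1}^p\mathrm{TV}\big(\mathrm{Law}\langle e_j,\hat u-\beta\rangle,\ N(0,\tau^2)\big)^2\le C.
$$

Part 1 replaces the exponent $n\varepsilon^4$ of the comparison method by $n\varepsilon^2$. By part 3, at most $C/\varepsilon^2$ coordinates are $\varepsilon$-far from normal, however large $p$ is.

### 3.2 Separable penalties and finite-size corrections

**Assumption 3.5.** The penalty is $\rho(v)=\sum_j\rho_0(v_j)$. The $\beta_j$ are i.i.d., bounded and independent of $(X,\xi,g)$. Their law, $\rho_0$, $\sigma$ and $\delta=n/p$ are fixed as $n\to\infty$. The equations (2), with expectations also taken over $\beta$, have a solution $\tau,\gamma>0$.

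These equations no longer depend on $n$. For the Lasso with a non-zero signal, they have a solution for every positive regularisation parameter [5]. Write $\hat Z_j=(\beta_j,\hat u_j)$ and $Z_j=(\beta_j,U_j)$.

**Theorem 3.6 (Corrections at the fixed point).** Let Assumption 3.5 hold.

1. For each $k$ there are functions $A_1,A_2,\dots$ of polynomial growth, independent of $n$, such that for every $I\ge1$,
$$
\sup_{|\psi|\le1}\left|\mathbb E\psi(\hat Z_{1:k})-\mathbb E\Big[\psi(Z_{1:k})\Big(1+\sum_{i=1}^{I-1}\frac{A_i(Z_{1:k})}{n^i}\Big)\Big]\right|=O(n^{-I}).
$$
The supremum is over measurable functions. If $\rho_0(v)\to\infty$ as $|v|\to\infty$, it may be taken over $|\psi|\le1+|\cdot|^q$ for any fixed $q$.
2. If $\mathbb E\psi(Z_1)^2<\infty$, then $p^{-1/2}\sum_j\big(\psi(\hat Z_j)-\mathbb E\psi(Z_1)\big)$ converges in law to a centred Gaussian variable.

**Remark 3.7.** In particular, the Lasso risk has an asymptotic expansion
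$$
\tfrac1n\mathbb E|\hat\beta-\beta|^2\sim\tau^2-\sigma^2+a_1n^{-1}+a_2n^{-2}+\cdots,
$$
and so do the expected proportions of true and false positives. The corresponding random quantities have Gaussian limits at scale $n^{-1/2}$. The coefficients and variances are finite-dimensional Gaussian integrals involving the quadratic form (12) below.

## 4 Analog for finitely many iterations

The previous results describe the limit of any algorithm that solves (1). We now treat AMP after a fixed number of steps. Starting from $\beta^0=0$ and $r^0=Y$, let
$$
u^l=\beta^l+X^\top r^l,\qquad \beta^{l+1}=f_l(u^l),\qquad r^{l+1}=Y-X\beta^{l+1}+\Big(\frac1n\sum_jf_l'(u^l_j)\Big)r^l,
$$
where $f_l$ acts coordinatewise.

**Assumption 4.1.** The signal, $\sigma$ and $\delta$ are as in Assumption 3.5, and $\mathbb E\beta_1^2>0$. Each $f_l$ is Lipschitz, non-constant, and $C^1$ outside a finite set.

Let $B$ have the law of $\beta_1$. Define centred jointly Gaussian variables $G^l$, independent of $B$, by
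$$
\mathbb E\,G^lG^{l'}=\sigma^2+\delta^{-1}\mathbb E\,b^lb^{l'},\qquad b^0=-B,\qquad b^{l+1}=f_l(B+G^l)-B.
$$
By [4], the empirical law of $(\beta_j,u_j^0,\dots,u_j^T)$ converges, with second moments, to the law $\mu_T$ of $(B,B+G^0,\dots,B+G^T)$. Also $\langle r^l,r^{l'}\rangle/n\to\mathbb E\,G^lG^{l'}$.

**Theorem 4.2.** Under Assumption 4.1, for all $T$ and $k$ there are linear functionals $a_i$ such that, for all $I$ and $q$,
$$
\mathbb E\,\psi\big((\beta_j,u_j^0,\dots,u_j^T)_{j\le k}\big)=\int\psi\,d\mu_T^{\otimes k}+\sum_{i=1}^{I-1}\frac{a_i(\psi)}{n^i}+O(n^{-I}),
$$
uniformly over measurable $\psi$ with $|\psi|\le1+|\cdot|^q$.

*Proof.* We first check that the limiting Gram matrices are positive definite. This is true for $b^0$. If it is true for $b^0,\dots,b^l$, then $(G^0,\dots,G^l)$ is non-degenerate. Hence $b^{l+1}$ has positive conditional variance given $(B,G^0,\dots,G^{l-1})$, and these variables determine $b^0,\dots,b^l$.

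Reveal $r^0,u^0,r^1,u^1,\dots$ one at a time. The *state* of row $i$ consists of $\xi_i$ and the $i$th entries of the residuals revealed so far. The state $C_j$ of column $j$ consists of $\beta_j$ and the revealed entries $u_j^l$. Call a function *tame* if it is measurable and polynomially bounded. We prove three statements by induction.

- **(a)** All moments of the states are bounded uniformly in $n$.
- **(b)** The average of a tame function over rows, or over columns, is within $O(n^{-1/4})$ of a constant in every $L^q$.
- **(c)** The expectation of a tame function of finitely many states has an expansion in $1/n$ to all orders, uniformly under a common polynomial bound.

Initially the states are independent, and all three hold. We give the step that reveals $u^l$. The step for $r^l$ is the same with rows and columns exchanged.

Let $\mathsf B=(\beta^0-\beta,\dots,\beta^l-\beta)$ and $\mathsf R=(r^0,\dots,r^{l-1})$. The past determines $X\mathsf B$ and $X^\top\mathsf R$, and leaves the remaining block of $X$ unconstrained [9, 4]. Write $P^\perp$ for the projection orthogonal to a column span. Conditionally on the past,
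$$
u^l\overset d=\beta^l+X^\top\mathsf R(\mathsf R^\top\mathsf R)^{-1}\mathsf R^\top r^l+\mathsf B(\mathsf B^\top\mathsf B)^{-1}(X\mathsf B)^\top P^\perp_{\mathsf R}r^l+\frac{|P^\perp_{\mathsf R}r^l|}{\sqrt n}P^\perp_{\mathsf B}g .
$$
So $u^l$ is conditionally Gaussian, with means and covariances
$$
\langle\lambda(m),\phi(C_j)\rangle,\qquad \varsigma(m)^2\big(\mathbf 1_{j=j'}-n^{-1}\mathsf B_j\Lambda(m)\mathsf B_{j'}^\top\big).\tag{3}
$$
Here $m$ is a finite vector of averages as in (b), with limit $m_*$. Both $\phi(C_j)$ and the row $\mathsf B_j$ are tame functions of $C_j$. By positive definiteness, $\lambda,\varsigma,\Lambda$ are smooth near $m_*$ and $\varsigma(m_*)>0$.

By (a) and (b), outside an event of probability smaller than every power of $n$, the vector $m$ is close to $m_*$ and $\max_j|\mathsf B_j|\le n^{1/4}$. That event is negligible, because all moments of the iterates grow at most polynomially in $n$. Statement (a) now follows from (3).

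For (c), integrate the test function against the conditional density of $(u^l_1,\dots,u^l_k)$. Its covariance is uniformly non-degenerate. The result is therefore a function $F(m,1/n;\text{states})$ that is smooth in its first two arguments, with tame derivatives. Expand it at $(m_*,0)$ with a remainder of order $4I$, whose expectation is $O(n^{-I})$ by (a) and (b). In each remaining term, multiply out the averages in $m$ and group the indices by their coincidences. By exchangeability, the expectation is a polynomial in $1/n$ whose coefficients are covered by the previous instance of (c).

For (b) we use [13, Theorem 1]: if a Gaussian vector $V$ satisfies $\mathrm{Cov}(V)\preceq2\,\mathrm{diag}\,\mathrm{Cov}(V)$, then
$$
\mathbb E\prod_jh_j(V_j)\le\prod_j\|h_j(V_j)\|_{L^2}\quad\text{for all measurable }h_j\ge0 .
$$
The covariance in (3) satisfies this condition. Truncate the tame function at $\pm n^{1/8}$, which has a negligible effect by (a). The displayed inequality and Hoeffding's lemma show that its average is within $O(n^{-3/8})$ of its conditional mean in every $L^q$. That mean is $p^{-1}\sum_jF(m,1/n;C_j)$. Replacing $(m,1/n)$ by $(m_*,0)$ costs $O(n^{-1/4})$, after which the previous instance of (b) applies.

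This completes the induction. By (b) and exchangeability, distinct states are asymptotically independent, so the leading term is $\mu_T^{\otimes k}$. ∎

## 5 Discussion on sharpness

Least squares shows that the orders in Section 3 cannot be improved. Take $\rho=0$ and $\delta>1$. Then $\gamma=1-1/\delta$, $\tau^2=\sigma^2/\gamma$, and classically
$$
\hat u-\beta=\hat\beta-\beta\overset d=\frac{\sigma\sqrt n\,g}{\chi_{n-p+1}},
$$
with an independent chi variable in the denominator.

The variable $\sqrt n\,\big(|\hat\beta-\beta|^2/n-\tau^2/\delta\big)$ is asymptotically normal with variance $2\tau^4/(\delta-1)$. Thus the rate in Corollary 3.4(1) is attained. With $U$ in place of $\hat\beta$, the variance is $2\tau^4/\delta$. The two laws do not merge, so the relative entropy in Corollary 3.4(2) does not tend to zero. The estimator has polynomial tails, so the event $\mathcal E$ cannot be removed from Theorem 3.3.

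Finally, $(\hat u_1-\beta_1)/\tau$ is a rescaled Student variable. Its density at $v$, relative to $N(0,1)$, is
$$
1+\frac{v^4-4v^2+1}{4\gamma n}+O(n^{-2}).
$$
Hence $A_1\neq0$, and the weak error is exactly of order $1/n$.

## 6 Related works

**Bounds for the minimiser.** The asymptotic Lasso risk was established in [5], and the convex Gaussian min-max theorem [21] gives a route to general penalties. The results closest to Theorem 3.3 are those of Miolane and Montanari [18] and Celentano, Montanari and Wei [10]. For normalised Lipschitz statistics of the Lasso, their method gives tails $\mathrm{poly}(1/\varepsilon)\,e^{-cn\varepsilon^4}$. Li and Wei [16] reach an accuracy of about $n^{-1/3}$ for the optimally tuned Lasso. Bellec and Zhang [6] use Stein's method to prove normality of debiased estimates in most directions, mainly for strongly convex objectives. None of these results bounds the relative entropy of the whole vector or expands the weak error.

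**Iterative algorithms.** Finite-sample state evolution has been proved by conditioning [20], leave-one-out arguments [3] and coupling [19], and has been extended beyond first-order methods [11]. These works give concentration or approximation bounds, and do not reach the $1/n$ term. Wen et al. [22] prove a central limit theorem for tensor programs with smooth nonlinearities. Weak expansions of all orders are known for smooth mean-field particle systems [12].

**Sources of the techniques.** Zhou [23] derived the joint density of the Lasso and its subgradient for a fixed design. The Kac–Rice formula [2] has been applied to empirical risks at exponential accuracy [17, 1]. Here we evaluate it exactly for problem (1). Bounded relative entropy is a known feature of mean-field Gibbs measures [7], and Section 8 uses the Laplace method for such measures [8] together with Edgeworth expansions for smooth functions [15]. Lemma 7.2 is the usual comparison argument of [21, 18, 10]. The averaging over $\alpha$ in Proposition 7.4 is a form of the gauge-fixing device used in physics.

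## 7 Proof of Theorem 3.3

Replacing $(\beta,\sigma,\rho)$ by $(\beta/\tau,\sigma/\tau,\rho(\tau\,\cdot)/\tau^2)$, we may assume $\tau=1$. Then $\sigma,\gamma\in[1/K,1]$. Constants in this section depend only on $K$, and we may assume that $n$ is large.

For $\alpha,t>0$ and $u\in\mathbb R^p$, put
$$
b=\eta_\alpha(u)-\beta,\qquad s=\alpha\big(u-\eta_\alpha(u)\big),\qquad w=\alpha t,\qquad \nu=\sqrt{\sigma^2+|b|^2/n}.
$$
The following residuals measure the failure of (2):
$$
x=\frac{\nu^2}{t^2}-1,\qquad y=\alpha-1+\frac{\mathrm{div}\,\eta_\alpha(u)}n,\qquad z=\alpha-1+\frac{\langle u-\beta,b\rangle}{nt^2}.
$$
We also write $\Delta=|\nu-1|+|w/\gamma-1|$.

A star denotes evaluation at $(\alpha,t,u)=(\gamma,1,\beta+g)$. Let $\varepsilon_0=|\mathbb Ex_*|+|\mathbb Ez_*|$. By Gaussian integration by parts, (2) says that $\varepsilon_0=0$. For use in Section 8, the lemmas and the proposition below allow any $\varepsilon_0\le1$.

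The functions $|b_*|$ and $|g\pm b_*|$ are 2-Lipschitz in $g$, with second moments at most $Cn$. Gaussian concentration and polarisation give
$$
\mathbb P\big(|x_*|+|z_*|>\varepsilon_0+\varepsilon\big)\le Ce^{-cn\min(\varepsilon,1)^2}.\tag{4}
$$

Given a minimiser, let
$$
\hat r=Y-X\hat\beta,\qquad \hat u_\alpha=\hat\beta+X^\top\hat r/\alpha,\qquad \hat t_\alpha=|\hat r|/(\alpha\sqrt n).
$$
A hat denotes evaluation at $(\alpha,\hat t_\alpha,\hat u_\alpha)$. Then $\hat b=\hat\beta-\beta$, $\hat s=X^\top\hat r$ and $\hat w=|\hat r|/\sqrt n$. In particular, $\hat\nu$, $\hat w$ and $\hat\Delta$ do not depend on $\alpha$.

Let $d_1,\dots,d_p$ be the eigenvalues of $\nabla\eta_\alpha(u)$. For $S\subset\{1,\dots,p\}$, let $b_S$ and $s_S$ be the corresponding subvectors in an orthonormal eigenbasis, and define
$$
\pi_S=\prod_{j\in S}d_j\prod_{j\notin S}(1-d_j),\qquad
J_S=\Big(1-\frac{|b_S|^2}{n\nu^2}\Big)\Big(1-\frac{|S|}n+\frac{|s_S|^2}{nw^2}\Big)+\frac{\langle b_S,s_S\rangle^2}{n^2\nu^2w^2}.
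$$
For $|S|\le n$, Cauchy–Schwarz gives $0\le J_S\le1+|s|^2/(nw^2)$.

Finally, let $\ell(x)=x-\log(1+x)$, let $\varphi_t$ be the density of $N(0,t^2I_p)$, and let $\mathrm{Poi}_\lambda$ be the Poisson mass function, extended by zero to negative integers. Recall that $\mathrm{Poi}_\lambda\le\lambda^{-1/2}$.

**Lemma 7.1 (Exact density).** Almost surely, a minimiser with $\hat r\neq0$ is unique. On the event that such a minimiser exists, and for every $\alpha>0$, the pair $(\hat u_\alpha,\hat t_\alpha)$ has density
$$
q_\alpha(u,t)=\frac{c_n\nu}{\sigma t}\,\varphi_t(u-\beta)\exp\Big(\frac n2\ell(x)-\frac{nt^2}{2\sigma^2}(z-x)^2\Big)\sum_S\pi_S\,\mathrm{Poi}_{n\alpha}(n-|S|)\,J_S,\tag{5}
$$
where $c_n=\dfrac{2(ne/2)^{n/2}\,n!}{\Gamma(n/2)\,n^n}\sim\sqrt2\,n$. Moreover,
$$
\sum_S\pi_S\,\mathrm{Poi}_{n\alpha}(n-|S|)\le\sqrt{\frac{1+y}{n\alpha}}\;e^{-n\ell(y)}.\tag{6}
$$

**Lemma 7.2 (Rough localisation).** Let $\mathcal L$ be the event that there is a minimiser with $|\hat\nu-1|\le1/2$ and $|\hat w-\gamma|\le\gamma/2$. If $\varepsilon_0\le c$, then $\mathbb P(\mathcal L)\ge1-Ce^{-cn}$.

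**Lemma 7.3 (Stability).** Let $\alpha$ and $t$ lie in a compact subinterval of $(0,\infty)$ depending only on $K$. If $u=\beta+tg$ and $\nu\le2$, then
$$
|\alpha-\gamma|+|t-1|+\Delta\le C\big(|x|+|z|+|x_*|+|z_*|\big).
$$

The three lemmas are proved in the Appendix.

The difficulty in using (5) is the positive term $\frac n2\ell(x)$. We exploit the freedom in $\alpha$. For a value of $\alpha$ at which $x=y$, the factor (6) outweighs that term.

**Proposition 7.4.** For $C\varepsilon_0\le\varepsilon\le1$, with probability at least $1-Ce^{-cn\varepsilon^2}$ there is a unique minimiser, and it satisfies $\hat\Delta\le\varepsilon$.

*Proof.* **Step 1: choice of $\alpha$.** Work on $\mathcal L$. By Lemma 7.1, $\eta_\gamma$ is almost surely differentiable at $\hat u_\gamma$. Let $\hat d_j$ be the eigenvalues of its Jacobian there.

The map $\Theta(u)=\eta_\gamma(u)+\frac\gamma\alpha(u-\eta_\gamma(u))$ is a bi-Lipschitz bijection. It sends $\hat u_\gamma$ to $\hat u_\alpha$ and satisfies $\eta_\alpha\circ\Theta=\eta_\gamma$. So $\eta_\alpha$ is differentiable at $\hat u_\alpha$ for every $\alpha$, and
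$$
1+\hat y(\alpha)=\alpha+\frac1n\sum_j\frac{\alpha\hat d_j}{\alpha\hat d_j+\gamma(1-\hat d_j)}\in[\alpha,\alpha+K],\qquad 1+\hat x(\alpha)=\frac{\alpha^2\hat\nu^2}{\hat w^2}.
$$

On $\mathcal L$ we have $\hat\nu/\hat w\in[1/3,3K]$. Hence $\hat x-\hat y$ changes sign on a fixed compact interval $\mathcal I\subset(0,\infty)$, and is $C$-Lipschitz there. The set of $\alpha\in\mathcal I$ with $|\hat x-\hat y|\le n^{-1/2}$ therefore has length at least $cn^{-1/2}$. By Fubini's theorem,
$$
\mathbb P(\mathcal L,\hat\Delta>\varepsilon)\le C\sqrt n\int_{\mathcal I}\mathbb P\big(\mathcal L,\ \hat\Delta>\varepsilon,\ |\hat x(\alpha)-\hat y(\alpha)|\le n^{-1/2}\big)\,d\alpha.\tag{7}
$$

**Step 2: change of measure.** Evaluate the integrand with (5) and (6), writing $u=\beta+tg$. On the domain of integration, $t=w/\alpha$ lies in a fixed compact interval $\mathcal I'\subset(0,\infty)$. Also $x$ and $y$ lie in a compact subset of $(-1,\infty)$. There $\ell(x)\ge cx^2$ and
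$$
n|\ell(y)-\ell(x)|\le C(\sqrt n\,|x|+1).
$$
It follows that
$$
\frac n2\ell(x)-n\ell(y)-\frac{nt^2}{2\sigma^2}(z-x)^2\le C-cn(x^2+z^2).
$$
Since $|s|/w=|g-b/t|$, we also have $J_S\le C(1+|g|^2/n)$. So (7) is at most
$$
Cn\int_{\mathcal I}\int_{\mathcal I'}\mathbb E\Big[\Big(1+\frac{|g|^2}n\Big)e^{-cn(x^2+z^2)}\,\mathbf 1_{\{\nu\le2,\ \Delta>\varepsilon\}}\Big]dt\,d\alpha.\tag{8}
$$

**Step 3: integration.** Put $d=|\alpha-\gamma|+|t-1|$. By Lemma 7.3, on the event in (8) one of $|x|+|z|$ and $|x_*|+|z_*|$ exceeds $c_0(d+\varepsilon)$. In the first case the exponential factor is at most $e^{-cn(d+\varepsilon)^2}$. If $\varepsilon\ge2\varepsilon_0/c_0$, the second case has probability at most $Ce^{-cn(d+\varepsilon)^2}$ by (4).

By Cauchy–Schwarz, the expectation in (8) is therefore at most $Ce^{-cn(d^2+\varepsilon^2)}$. Since $n\iint e^{-cnd^2}\,dt\,d\alpha\le C$, we obtain $\mathbb P(\mathcal L,\hat\Delta>\varepsilon)\le Ce^{-cn\varepsilon^2}$. Lemmas 7.1 and 7.2 finish the proof. ∎

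*Proof of Theorem 3.3.* Let $\mathcal E$ be the event of Proposition 7.4 with $\varepsilon=1/4$. Fix $\lambda\le1/4$ and use (5) with $\alpha=\gamma$. On $\{\Delta\le\lambda\}$ we have $|t-1|\le\lambda$ and $|x|\le C\lambda$. The term of (5) indexed by $S$ is then at most
$$
C\sqrt n\;e^{Cn\lambda^2}\Big(1+\frac{|u-\beta|^2}n\Big)\,\pi_S\,\varphi_t(u-\beta).\tag{9}
$$
Moreover,
$$
\int\varphi_t^2/\varphi_1=\big(1-(t^2-1)^2\big)^{-p/2}\le e^{Cn\lambda^2}.
$$

Write $\mathsf p=\mathbb P(U\in A)$. Sum (9) over $S$ and integrate over $A$. Apply Cauchy–Schwarz once to remove the polynomial factor, and once more to replace $\varphi_t$ by $\varphi_1$. Then integrate over $t$ and use $\sqrt n\lambda\le e^{n\lambda^2}$. This gives
$$
\mathbb P(\hat u\in A,\ \mathcal E,\ \hat\Delta\le\lambda)\le Ce^{C_1n\lambda^2}\,\mathsf p^{1/4}.
$$

Choose $\lambda^2=\min\{1/16,\ \log(1/\mathsf p)/(8C_1n)\}$, so that the right side is at most $C\mathsf p^{1/8}$. If $\lambda=1/4$, the event $\mathcal E\cap\{\hat\Delta>\lambda\}$ is empty. Otherwise Proposition 7.4 bounds its probability by $C\mathsf p^{c/(8C_1)}$. ∎

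*Proof of Corollary 3.4.* Part 1 follows from Theorem 3.3 and Gaussian concentration, applied to $\phi$ or to $\phi\circ\eta_\gamma$.

For part 2, take $n$ large enough that $\mathbb P(\mathcal E)\ge1/2$. By the theorem, $\mathrm{Law}(\hat u\mid\mathcal E)$ has a density $L$ relative to $\mathrm{Law}(U)$. Markov's inequality gives $\mathbb P(L(U)>\lambda)\le1/\lambda$, so $\mathbb P(L(\hat u)>\lambda\mid\mathcal E)\le C\lambda^{-c}$. Hence $\mathbb E[\log L(\hat u)\mid\mathcal E]\le C$.

Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Pinsker's inequality then gives part 3 conditionally on $\mathcal E$. Removing the conditioning costs at most $Cpe^{-cn}\le C$. For bounded $n$, part 3 is trivial. ∎

## 8 Proof of Theorem 3.6

We again normalise $\tau=1$. Constants may now depend on all the fixed data and on $k$. Conditionally on $\beta$, the quantity $\varepsilon_0$ is the sum of the absolute values of two averages of bounded, centred i.i.d. variables. By Hoeffding's inequality, Proposition 7.4 therefore holds unconditionally for all $\varepsilon\le1$.

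**Step 1: reduction to seven averages.** Under a reference law $\mathsf P$, let $(\beta_j,u_j,\iota_j)$ be i.i.d. Here $(\beta_j,u_j)$ has the law of $Z_1$, and $\iota_j$ is conditionally Bernoulli with parameter $\eta_\gamma'(u_j)$. With $\alpha=\gamma$, set
$$
\theta_j=\big((u_j-\beta_j)^2,\ b_j^2,\ (u_j-\beta_j)b_j,\ \iota_j,\ \iota_jb_j^2,\ \iota_jb_js_j,\ \iota_js_j^2\big),
$$
and
$$
m=\frac1n\sum_j\theta_j,\qquad \bar m=\mathbb E_{\mathsf P}m,\qquad W=\sqrt n(m-\bar m),\qquad h=\sqrt n(t-1).
$$

Attach the term $S$ of (5) to the configuration $\iota=\mathbf 1_S$. This defines a sub-probability measure $d\mathsf Q=L_n(t,m)\,dt\,d\mathsf P$. Its $(\beta,u,t)$-marginal is the law of $(\beta,\hat u,\hat t_\gamma)$ on the event of Lemma 7.1.

Since (9) holds term by term, the proof of Theorem 3.3 also gives $\mathsf Q(A,\Delta\le1/4)\le C\,\mathsf P(A)^c$ for events $A$ depending on $(\beta,u,\iota)$. The $\theta_j$ are sub-exponential. Bernstein's inequality and Proposition 7.4 then yield
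$$
\mathsf Q\big(|(h,W)|\le\lambda\big)\ge1-Ce^{-c\lambda^2},\qquad\lambda\le\sqrt n.\tag{10}
$$

**Step 2: local form of the density.** By Stirling's series, near $(1,\bar m)$ we have $L_n=\sqrt n\,\kappa_n\,e^{n\Phi}$. The amplitude $\kappa_n(t,m)$ has a uniform expansion in powers of $1/n$ with smooth coefficients. Its leading coefficient is positive at $(1,\bar m)$, because $J_S\ge(\sigma^2/\nu^2)(1-|S|/n)$. With $v=1-m_4$,
$$
\Phi=\frac12\ell(x)-\frac{t^2(z-x)^2}{2\sigma^2}-\Big(v\log\frac v\gamma-v+\gamma\Big)-\frac{\log t}\delta+\frac{m_1}2(1-t^{-2}).
$$
The last two terms come from $\varphi_t/\varphi_1$.

At $(1,\bar m)$, equations (2) give $x=z=0$ and $v=\gamma$, and we have $m_1=1/\delta$. Thus $\Phi$ and its gradient vanish there. For every $N$, uniformly over $|(h,W)|\le\log n$, Taylor's formula gives
$$
L_n\,dt=e^{H(h,W)}\Big(\sum_{j<N}n^{-j/2}R_j(h,W)+O\big(n^{-N/2}\log^{C_N}n\big)\Big)dh,\tag{11}
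$$
where
$$
H(h,W)=\frac{(W_2-2h)^2}4-\frac{(W_3-W_2+2\gamma h)^2}{2\sigma^2}-\frac{W_4^2}{2\gamma}+hW_1-\frac{h^2}\delta.\tag{12}
$$
Each $R_j$ is a polynomial, and $R_0$ is a positive constant. The expansion is unchanged when $h$, $W$ and $n^{-1/2}$ all change sign, so $R_j$ has the parity of $j$.

**Step 3: non-degeneracy.** Under $\mathsf P$, the vector $W$ converges in law to $G\sim N(0,V)$, where $V=\mathrm{Cov}(\theta_1)/\delta$. Test (11) against continuous compactly supported functions with values in $[0,1]$. Since $\mathsf Q$ has mass at most one,
$$
R_0\int\mathbb E\,e^{H(h,G)}\,dh\le1.
$$
The exponential of a quadratic form is integrable only if the form is negative definite. With $V^+$ the pseudo-inverse, we conclude that
$$
H(h,W)-\tfrac12W^\top V^+W\le-c\,(h^2+|W|^2)\qquad\text{on }\mathbb R\times\mathrm{range}(V).\tag{13}
$$

**Step 4: expansion.** Fix a smooth $\chi$ with values in $[0,1]$, equal to one on the unit ball and supported in the ball of radius two. Put $\chi_n=\chi\big((h,W)/\sqrt{M\log n}\big)$. By (10), the measure $\chi_n\mathsf Q$ has mass $1-O(n^{-cM})$.

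Let $F_j(W)=\int\chi_ne^HR_j\,dh$. This function is supported in a ball of radius $O(\sqrt{\log n})$. Its derivatives of any fixed order are $O(n^{C_2M})$, where $C_2$ depends only on $H$.

Condition under $\mathsf P$ on the first $k$ triples, and let $\zeta=\sum_{j\le k}(\theta_j-\mathbb E\theta_j)$. Let $\phi$ be the characteristic function of $\theta_1-\mathbb E\theta_1$. The conditional characteristic function of $W$ is
$$
e^{\mathrm i\langle\omega,\zeta\rangle/\sqrt n}\,\phi(\omega/\sqrt n)^{p-k}=e^{-\omega^\top V\omega/2}\sum_{l<N}n^{-l/2}D_l(\mathrm i\omega,\zeta)+O\big(n^{-N/2}(1+|\omega|+|\zeta|)^{C_N}\big).
$$
Here $D_0=1$, and $D_l$ is a polynomial with the parity of $l$ in its first argument. The estimate follows from Taylor's formula when $|\omega|,|\zeta|\le n^{1/10}$. Otherwise it is trivial for $C_N$ large.

Fourier inversion now gives
$$
\mathbb E_{\mathsf P}[F_j(W)\mid\zeta]=\sum_{l<N}n^{-l/2}\,\mathbb E\big[D_l(\nabla,\zeta)F_j(G)\big]+O\big(n^{C_2M+1-N/2}(1+|\zeta|)^{C_N}\big).
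$$
By (13), removing $\chi_n$ from the Gaussian expectations changes them by $O\big(n^{-cM}(1+|\zeta|)^{C_N}\big)$. Once it is removed, the term $(j,l)$ integrates a polynomial of parity $j+l$ against an even weight. It vanishes when $j+l$ is odd.

Choose $M$ large in terms of $I$, and then $N$ large in terms of $M$. Inserting the last display in (11) gives polynomials $P_i$ such that
$$
\int\chi_n\psi\,d\mathsf Q=\mathbb E_{\mathsf P}\Big[\psi\sum_{i<I}n^{-i}P_i(\zeta)\Big]+O(n^{-I}),\tag{14}
$$
uniformly over functions $\psi$ of the first $k$ pairs with $|\psi|\le1+|\cdot|^q$. The polynomial $P_0$ is the constant $R_0\int\mathbb Ee^{H(h,G)}dh$. Taking $\psi=1$ shows that it equals one. Part 1 for bounded $\psi$ follows, with
$$
A_i=\mathbb E_{\mathsf P}\big[P_i(\zeta)\mid(\beta_j,u_j)_{j\le k}\big].
$$

If $\rho_0$ tends to infinity, convexity gives $\rho_0(v)\ge c|v|-C$. Comparing the objective (1) with its value at a constant feasible vector shows that all moments of $\hat u$ grow at most polynomially in $n$. By Cauchy–Schwarz, the omitted mass $O(n^{-cM})$ is then negligible for polynomially bounded $\psi$ too, provided $M$ is large.

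**Step 5: fluctuations.** Let $T_n$ be the normalised sum in part 2, viewed as a function of $(\beta,u)$. Under $\mathsf P$, the pair $(W,T_n)$ converges to a centred Gaussian vector $(G,T)$. By (11), the law of $(h,W,T_n)$ under $\mathsf Q$ converges vaguely to
$$
R_0\,e^{H(h,G)}\,dh\otimes\mathrm{Law}(G,T).
$$
This measure has mass $P_0=1$, so the convergence is weak. It is centred Gaussian because $H$ is a quadratic form. ∎

## 9 Conclusion

For convex penalised least squares with Gaussian design, the law of the debiased estimator is within bounded relative entropy of its state evolution prediction, apart from an exponentially unlikely event. This gives the optimal fluctuation rate for every convex penalty. For separable penalties, the weak error is of order $1/n$ and has a complete expansion. The same form of expansion holds for AMP after finitely many steps.

The exact density relies on Gaussian design, Gaussian noise and the square loss, and the bounds require $p=O(n)$. The constants in Theorem 4.2 depend on the number of iterations. An expansion that is uniform between that regime and the fixed point remains open.

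## A Appendix

For $b\in\mathbb R^p$, write $\tilde b=(b/\sqrt n,\sigma)$, so that $|\tilde b|=\nu$. Keeping only the last coordinate of $\tilde b/\nu-\tilde b_*/\nu_*$ gives
$$
\nu\nu_*-\langle\tilde b,\tilde b_*\rangle=\frac{\nu\nu_*}2\Big|\frac{\tilde b}\nu-\frac{\tilde b_*}{\nu_*}\Big|^2\ge\frac{\sigma^2(\nu-\nu_*)^2}{2\nu\nu_*}.\tag{15}
$$

### A.1 Proof of Lemma 7.1

**Step 1: counting minimisers.** The map $u\mapsto(\beta+b,s)$ is a bijection onto the graph of $\partial\rho$. So minimisers correspond one-to-one to zeros of
$$
F(u,r)=\big(s(u)-X^\top r,\ \ r+Xb(u)-\sigma\xi\big).
$$
With $D=\nabla\eta_\alpha(u)$, the Jacobian determinant of $F$ is $\det(\alpha(I-D)+X^\top XD)$. Expanding by columns in an eigenbasis of $D$ gives
$$
\det\nabla F=\alpha^p\sum_S\pi_S\,\alpha^{-|S|}\det\big((X^\top X)_{SS}\big)\ge0.\tag{16}
$$

Fix all rows of $X$ except the first, $X_1$. On $\{r_1\ne0\}$, the equation $F=0$ can be solved as $(X_1,\xi)=\Psi(u,r)$, where $\Psi$ is locally Lipschitz and
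$$
|\det\nabla\Psi|=|r_1|^{-p}\sigma^{-n}\det\nabla F.
$$
Apply the area formula to $\Psi$, weighted by the density of $(X_1,\xi)$, and average over the other rows. The expected counting measure of the zeros then has density
$$
p_{F(u,r)}(0)\ \mathbb E\big[\det\nabla F\mid F(u,r)=0\big],\tag{17}
$$
where $p_{F(u,r)}$ is the density of the Gaussian vector $F(u,r)$. Any row can play the role of the first, so (17) holds on $\{r\ne0\}$.

The formulas below show that (17) is locally bounded. Hence these zeros are almost surely isolated. The minimisers form a convex set and share one residual, which proves uniqueness. Thus (17) is the density of $(\hat u_\alpha,\hat r)$.

**Step 2: the Gaussian density.** Rotate $\mathbb R^n$ so that $r$ is along the first axis, and write $|r|=\sqrt n\,w$ with $w=\alpha t$. The condition $F=0$ becomes
$$
X_1=s/|r|,\qquad \sigma\xi_1=|r|+\langle s,b\rangle/|r|,\qquad \langle X_i,b\rangle=\sigma\xi_i\quad(i\ge2).
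$$
Therefore
$$
p_{F(u,r)}(0)=\varphi_w(s)\,\frac{\nu^{1-n}}{\sigma(2\pi)^{n/2}}\exp\Big(-\frac{(|r|^2+\langle s,b\rangle)^2}{2\sigma^2|r|^2}\Big).
$$
Put $a=\sigma^2/t^2$. Since $s=\alpha(u-\beta-b)$ and $|b|^2/(nt^2)=1+x-a$, we have
$$
|r|^2+\langle s,b\rangle=n\alpha t^2(z-x+a),\qquad \varphi_w(s)=\alpha^{-p}\varphi_t(u-\beta)\,e^{n(z+1-\alpha)-\frac n2(1+x-a)}.
$$

**Step 3: the determinant.** Given $F=0$, the rows $X_2,\dots,X_n$ are i.i.d. $N(0,\Xi/n)$, with $\Xi=I-bb^\top/(n\nu^2)$. Let $k=|S|\le n$. Apply the Cauchy–Binet formula, separating the minors that use the first row from those that do not:
$$
\mathbb E\big[\det\big((X^\top X)_{SS}\big)\mid F=0\big]=\frac{n!}{(n-k)!\,n^k}\Big[\Big(1-\frac kn\Big)\det\Xi_{SS}+\frac{s_S^\top\,\mathrm{adj}(\Xi_{SS})\,s_S}{|r|^2}\Big].
$$
Here $\det\Xi_{SS}=1-|b_S|^2/(n\nu^2)$ and $\mathrm{adj}\,\Xi_{SS}=(\det\Xi_{SS})I+b_Sb_S^\top/(n\nu^2)$. So the bracket equals $J_S$. For $k>n$ the determinant vanishes.

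**Step 4: assembly.** Integrating over the direction of $r$ replaces $dr$ by $\frac{2\pi^{n/2}}{\Gamma(n/2)}(n\alpha^2t^2)^{n/2}\,dt/t$. To collect the factors, use $(t/\nu)^n=(1+x)^{-n/2}$ and the identities
$$
-\frac{\log(1+x)}2-\frac{(z-x+a)^2}{2a}+z+1-\alpha-\frac{1+x-a}2=\frac{\ell(x)}2-\frac{(z-x)^2}{2a}+\frac12-\alpha,
$$
$$
\alpha^{n-k}e^{-n\alpha}\frac{n!}{(n-k)!\,n^k}=\frac{n!}{n^n}\,\mathrm{Poi}_{n\alpha}(n-k).
$$
Together with (16) and (17), they give (5).

For (6), set $\lambda=\alpha/(1+y)$. For every integer $j$,
$$
\mathrm{Poi}_{n\alpha}(j)=\mathrm{Poi}_{n\lambda}(j)\,e^{n(\lambda-\alpha)}(1+y)^j\le(n\lambda)^{-1/2}e^{n(\lambda-\alpha)}(1+y)^j.
$$
In addition,
$$
\sum_S\pi_S(1+y)^{-|S|}=\prod_j\Big(1-\frac{y\,d_j}{1+y}\Big)\le\exp\Big(-\frac{y\,\mathrm{tr}D}{1+y}\Big).
$$
Since $\alpha+\mathrm{tr}D/n=1+y$, the exponents add up to $-n\ell(y)$. ∎

### A.2 Proof of Lemma 7.2

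We use the convex Gaussian min-max theorem [21, Theorem 3]. Let $\mathsf G,g',g''$ have independent standard Gaussian entries. Let $e$ and $v$ range over compact sets, and let $\psi$ be continuous. Put
$$
\mathsf M=\min_e\max_v\ v^\top\mathsf Ge+\psi(e,v),\qquad \mathsf m=\min_e\max_v\ |e|\langle g',v\rangle+|v|\langle g'',e\rangle+\psi(e,v).
$$
Then $\mathbb P(\mathsf M<\lambda)\le2\mathbb P(\mathsf m\le\lambda)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathsf M>\lambda)\le2\mathbb P(\mathsf m\ge\lambda)$.

Let $\bar\rho(b)=\rho(\beta+b)/n$, $\ w(b)=|\sigma\xi-Xb|/\sqrt n$ and $\mathcal B=\{b:\nu(b)\le2\}$. Take $\mathsf G=(-\sqrt nX,\xi)$, $e=\tilde b$ and $g''=-(g,g_0)$, and define
$$
\mathsf a(b)=\nu(b)\frac{|g'|}{\sqrt n}-\frac{\langle g,b\rangle}n-\frac{\sigma g_0}{\sqrt n}.
$$
We have $\gamma w=\max_{|v|=\gamma/\sqrt n}v^\top\mathsf G\tilde b$ and $w^2/2=\max_v\big(v^\top\mathsf G\tilde b-n|v|^2/2\big)$. With $c_1=\gamma\sigma^2/8$, the theorem gives
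$$
\mathbb P\Big(\min_{\mathcal B}\big[\gamma w+\bar\rho-c_1(\nu-1)^2\big]<\lambda\Big)\le2\,\mathbb P\Big(\min_{\mathcal B}\big[\gamma\mathsf a+\bar\rho-c_1(\nu-1)^2\big]\le\lambda\Big),\tag{18}
$$
$$
\mathbb P\Big(\min_{\mathcal B}\big[\tfrac12w^2+\bar\rho\big]>\lambda\Big)\le2\,\mathbb P\Big(\min_{\mathcal B}\big[\tfrac12\mathsf a_+^2+\bar\rho\big]\ge\lambda\Big).\tag{19}
$$
To meet its hypotheses, first replace $\bar\rho$ by a Moreau envelope and, in (19), restrict $v$ to a large ball. The minima over $\mathcal B$ increase to the stated ones as these approximations are removed.

Fix a small constant $\varepsilon$, and assume $\varepsilon_0\le\varepsilon$. The function
$$
g\mapsto\min_b\Big[\frac\gamma{2n}|b|^2-\frac\gamma n\langle g,b\rangle+\bar\rho(b)\Big]
$$
has gradient $-\gamma b_*/n$. It is therefore $Cn^{-1/2}$-Lipschitz on the ball $|g|\le2\sqrt{Kn}$. By Gaussian concentration and (4), there is a deterministic $\rho_*$ such that, with probability at least $1-Ce^{-cn\varepsilon^2}$,
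$$
\bar\rho(b_*)=\rho_*+O(\varepsilon),\quad \nu_*=1+O(\varepsilon),\quad \frac{\langle g,b_*\rangle}n=1-\gamma+O(\varepsilon),\quad \frac{|g'|}{\sqrt n}=1+O(\varepsilon),\quad \frac{|g_0|}{\sqrt n}\le\varepsilon.
$$

On this event $b_*\in\mathcal B$ and $\mathsf a(b_*)=\gamma+O(\varepsilon)$. Also $\gamma(g-b_*)/n\in\partial\bar\rho(b_*)$. The subgradient inequality and (15) give, for all $b\in\mathcal B$,
$$
\gamma\mathsf a(b)+\bar\rho(b)\ge\rho_*+\gamma^2+\gamma\big(\nu-\langle\tilde b,\tilde b_*\rangle\big)-C\varepsilon\ge\rho_*+\gamma^2+c_1(\nu-1)^2-C\varepsilon.
$$

By (18) and (19), with probability at least $1-Ce^{-cn\varepsilon^2}$ we have both
$$
\gamma w+\bar\rho\ge\rho_*+\gamma^2+c_1(\nu-1)^2-C\varepsilon\ \text{ on }\mathcal B,\qquad \min_{\mathcal B}\big[\tfrac12w^2+\bar\rho\big]\le\rho_*+\tfrac12\gamma^2+C\varepsilon.
$$
Subtracting, a minimiser of $\frac12w^2+\bar\rho$ over $\mathcal B$ satisfies
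$$
\tfrac12(w-\gamma)^2+c_1(\nu-1)^2\le C\varepsilon.
$$
For $\varepsilon$ small enough, it meets the bounds defining $\mathcal L$. It is then interior to $\mathcal B$, so by convexity it is a global minimiser. ∎

### A.3 Proof of Lemma 7.3

The left side is bounded, so we may assume $|x_*|\le1$. Define
$$
e_1=\alpha\nu-w=\alpha(\nu-t),\qquad e_2=\frac{\langle g,b\rangle}n-\nu+w=tz+t-\nu.
$$
Since $|\nu-t|\le t|x|$, we have $|e_1|+|e_2|\le C(|x|+|z|)$. The same holds for the starred quantities.

Write $[f]=f-f_*$. The vectors $s=wg-\alpha b$ and $s_*=\gamma g-\gamma b_*$ are subgradients of $\rho$ at $\beta+b$ and $\beta+b_*$. Monotonicity of $\partial\rho$ gives
$$
[w]\,\Big[\frac{\langle g,b\rangle}n\Big]\ge\langle\alpha\tilde b-\gamma\tilde b_*,\ \tilde b-\tilde b_*\rangle=[\alpha\nu][\nu]+(\alpha+\gamma)\big(\nu\nu_*-\langle\tilde b,\tilde b_*\rangle\big).
$$
Substitute $\langle g,b\rangle/n=e_2+\nu-w$ and $\alpha\nu=e_1+w$. The terms $[w][\nu]$ cancel, and (15) leaves
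$$
[w]^2+\frac{\gamma\sigma^2}{2\nu\nu_*}[\nu]^2\le[w][e_2]-[\nu][e_1].
$$
By Cauchy–Schwarz,
$$
|w-\gamma|+|\nu-\nu_*|\le C\big(|x|+|z|+|x_*|+|z_*|\big).
$$
The lemma follows from $|\nu_*-1|\le|x_*|$, $\ |t-\nu|\le t|x|$ and $\alpha=w/t$. ∎
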